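# LEVEL SETS AND THE POWER OF GOODNESS-OF-FIT TESTS IN HIGHER DIMENSIONS: MINIMAX EXPONENTS FOR BOUNDED DENSITIES

Claude

*Autonomous unpublished manuscript*

Suppose that a density has a known upper bound and that its level sets belong to a class $\mathcal C$. We ask how far it must be from the hypothesis, in $L_1$, in order to be detected. For densities on a ball in $\mathbf R^d$, with $d\ge2$ fixed, we answer this for the three standard classes. For balls and ellipsoids the minimax rate is $n^{-2/5}$ in every dimension if the hypothesis is simple, but $n^{-(d+5)/(3d+12)}$ in the two-sample problem. For convex sets the two rates are $n^{-4/(d+9)}$ and $n^{-3(d+3)/((d+4)(d+5))}$. The third rate is exact up to constants, the others up to logarithmic factors. Thus two-sample testing is polynomially harder than goodness-of-fit in all these models. Our two-sample tests hold their level under every common distribution. For classes on an arbitrary probability space that pick out $O(m^V)$ subsets of $m$ points, $V$ an integer, the worst-case rate for simple hypotheses is $n^{-r+o(1)}$ with $r=\min\{2/5,(V+1)/(3V+1)\}$.

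*AMS subject classifications.* 62G10, 62C20, 52A27.

*Key words and phrases.* Convex contours, level sets, Macbeath regions, minimax testing, two-sample problem, Vapnik–Chervonenkis classes.

## 1. Introduction

Polonik (1999) showed that two distributions coincide as soon as they agree on the level sets of both densities. He turned this into goodness-of-fit tests based on minimum volume sets in a class $\mathcal C$. Under regularity conditions these tests are asymptotically distribution free in any dimension, and they are consistent when the level sets lie in $\mathcal C$. The class expresses a shape restriction. The standard choices are balls, ellipsoids and convex sets, the last being a general model for unimodality.

Other distribution-free multivariate tests have since been constructed [e.g., Khmaladze (2016), Deb and Sen (2023)]. Our question is how much power the restriction on the level sets can buy.

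Let $(\mathcal X,\mathcal A,\nu)$ be a probability space, and fix $M\ge2$ and $\alpha\in(0,1/2)$. Let $\mathcal D$ be the set of $\nu$-densities bounded by $M$. We write $F,G$ for the distributions with densities $f,g$, and put
$$\Gamma_f(\lambda)=\{f\ge\lambda\},\qquad \mathcal F(\mathcal C)=\{f\in\mathcal D:\ \Gamma_f(\lambda)\in\mathcal C\cup\{\emptyset\}\text{ for all }\lambda>0\}.$$

**DEFINITION 1.1.** For $g\in\mathcal D$, let $\varepsilon_n(g,\mathcal C)$ be the infimum of all $\varepsilon$ such that some level $\alpha$ test of $F=G$, based on $n$ observations from $F$, has power at least $1-\alpha$ at every $f\in\mathcal F(\mathcal C)$ with $\|f-g\|_1\ge\varepsilon$. Put
$$\varepsilon_n^{(1)}(\mathcal C)=\sup_{g\in\mathcal F(\mathcal C)}\varepsilon_n(g,\mathcal C).$$
Define $\varepsilon^{(2)}_n(\mathcal C)$ as the corresponding infimum when $f,g\in\mathcal F(\mathcal C)$ are both unknown and $n$ observations from each are given.

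For densities on a ball in $\mathbf R^d$, $d\ge2$, we prove that these quantities are of order $n^{-r}$, up to logarithms, with the following exponents.

| Level sets | Simple hypothesis | Two samples |
|---|---|---|
| Balls or ellipsoids | $\dfrac25$ | $\dfrac{d+5}{3(d+4)}$ |
| Convex sets | $\dfrac4{d+9}$ | $\dfrac{3(d+3)}{(d+4)(d+5)}$ |

The ellipsoids need not be concentric or of equal shape, and no smoothness is assumed. We also find the worst-case exponent for simple hypotheses over Vapnik–Chervonenkis classes. It equals the one-dimensional value $2/5$ up to a sharp threshold of complexity, and then decreases to $1/3$.

The minimum volume statistic does not attain the optimal rate in general. Take $\mathcal X=[0,1]$, $\mathcal C=\{[0,t]\}$, $g(x)=3/2-x$ and $f(x)=g(x)+\varepsilon\sin(x/\varepsilon)$, with $1/(2\pi\varepsilon)$ an integer. Then $\|f-g\|_1=2\varepsilon/\pi$, while the distribution functions differ by at most $2\varepsilon^2$. Polonik's statistic is here at most twice the Kolmogorov–Smirnov statistic, and its asymptotic critical value is twice as large. So its asymptotic power is at most $\alpha$ when $\varepsilon=o(n^{-1/4})$.

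Minimax testing of densities goes back to Ingster (1987). Over Hölder classes the one- and two-sample rates agree and tend to a standstill as $d$ grows [Arias-Castro, Pelletier and Saligrama (2018), Gerber and Polyanskiy (2024)]. The work closest to ours is that of Diakonikolas, Kane and Nikishkin (2015a, b) on shape restrictions on the line. There the exponent for unimodal densities is $2/5$ in both problems. Multivariate versions exist for unions of axis-parallel rectangles [Diakonikolas, Kane and Peebles (2019), Diakonikolas, Kane and Liu (2023)]. For growing numbers of intervals or rectangles, these papers find gaps between one- and two-sample testing, as do Chan et al. (2014) for large alphabets. Bounds through the VC-dimension of the sets $\{f>g\}$ [see Bun, Desai and Ferreira Pinto (2026)] do not apply here, since that dimension is infinite already for monotone densities.

For our models, a chi-square test on a regular grid gives the exponent $2/(d+4)$. Estimating the density, in the spirit of Polonik (1995), gives $1/3$ for ellipsoids and $2/(d+5)$ for convex sets. Each entry of the table is strictly larger than these benchmarks. We are not aware of an earlier determination of any of them.

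The starting point is a quantitative counterpart of Polonik's observation. Let $\Pi_W$ denote orthogonal projection onto a finite-dimensional subspace $W$ of $L_2(\nu)$.

**LEMMA 1.2.** *Let $f,g\in\mathcal D$ and $a>0$. For integers $1\le j\le M/a$ put*
$$K_j=\Gamma_g(ja),\qquad L_j=\Gamma_f((j-1)a).\tag{1}$$

(a) $a\sum_j\nu(K_j\setminus L_j)\ge\frac12\|f-g\|_1-2a$ *and* $a\sum_j\nu(L_j\setminus K_j)\le\frac12\|f-g\|_1+2a$.

(b) *If $W$ contains functions $w_j$ with $0\le w_j\le 1_{K_j\setminus L_j}$, then*
$$\|\Pi_W(f-g)\|_2\ge a\sum_j\int w_j\,d\nu .$$

It therefore suffices to fill a fixed fraction of the sets $K_j\setminus L_j$ from the inside. There is no need to approximate $f$, and the cells used at different levels may overlap arbitrarily.

Section 2 describes the ingredients of the tests. Simple hypotheses are treated in Section 3 and two samples in Section 4. Section 5 discusses the scope of the results. All proofs are in Section 6.

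## 2. Comparing level sets

Throughout, $n$ is sufficiently large and all random quantities are assumed to be measurable. Unless stated otherwise, constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $M$, $\alpha$, and $d$ or $V$.

Replacing $n$ by a fixed fraction of $n$ changes only constants. So we may work with three independent blocks, each consisting of $n$ observations $X_i$ from $F$ and $n$ observations $Y_i$ from $G$. If $G$ is known, the $Y_i$ are simulated.

*Projection.* Let $e$ be the vector of functions in an orthonormal basis of $W$. Let $Z_1,Z_2$ be the averages of $e(X_i)-e(Y_i)$ over the first and the second block, and put $U_W=\langle Z_1,Z_2\rangle$. This is a split-sample form of Ingster's chi-square statistic.

**LEMMA 2.1.** *Let $f,g\in\mathcal D$, $D\ge\max(1,\dim W)$ and $0<\beta<1$. The test that rejects when $U_W>2M\sqrt{D/\beta}/n$ has level $\beta$. Its power is at least $1-\beta$ if*
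$$\|\Pi_W(f-g)\|_2^2\ge 8M\sqrt D/(\beta n).$$

*Screening.* Let $F_n,G_n$ be the empirical measures of the third block. Let $\mathcal S$ be a class that picks out at most polynomially many subsets of $m$ points. Put
$$\ell=\frac{\log n}{n},\qquad e_n(S)=C_0\big(\sqrt{\ell\,\nu(S)}+\ell\big).$$
The *screening test* rejects if $|F_n(S)-G_n(S)|>2e_n(S)$ for some $S\in\mathcal S$. A *pilot* is a density $\hat g\in\mathcal F(\mathcal C)$, selected by a fixed rule, such that $|\int_S\hat g\,d\nu-G_n(S)|\le e_n(S)$ for all $S\in\mathcal S$.

**LEMMA 2.2.** *There are $C_0,C_1\ge1$, depending only on $M$ and the polynomial, with the following properties for $f,g\in\mathcal D$. If $f=g$, the screening test rejects with probability at most $2/n$. In general, with probability at least $1-2/n$, either it rejects or, for all $p,q\in\{f,g\}$,*
$$S\in\mathcal S,\quad p-q\ge t>0\text{ on }S\quad\Longrightarrow\quad \nu(S)\le C_1\ell/t^2.\tag{2}$$
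*If $g\in\mathcal F(\mathcal C)$, the second alternative can be strengthened: a pilot exists and (2) holds for all $p,q\in\{f,g,\hat g\}$.*

*Calibration.* A randomization argument removes all assumptions from the two-sample null hypothesis.

**LEMMA 2.3.** *Let $\varphi$ be a test for two samples of size $\lfloor n/3\rfloor$ that has level $\alpha^2/4$ at every $f=g\in\mathcal D$. Then there is a test for two samples of size $n$ that has level $\alpha$ whenever $F=G$, with $F$ arbitrary. Its power is at least $1-\alpha$ at every pair $f,g\in\mathcal D$ at which $\varphi$ has power at least $1-\alpha^2/4$.*

## 3. Separation rates for simple hypotheses

Say that $\mathcal C$ has *exponent* $V\ge1$ if it picks out at most $4m^V$ subsets of any $m\ge1$ points. Any larger constant could replace $4$. By Sauer's lemma, a class of VC-dimension $V$ has exponent $V$. Put
$$r(V)=\min\Big\{\frac25,\ \frac{V+1}{3V+1}\Big\}.$$

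**THEOREM 3.1.** (a) *For every probability space, every class $\mathcal C$ of exponent $V$ and every $g\in\mathcal D$,*
$$\varepsilon_n(g,\mathcal C)\le n^{-r(V)+o(1)},$$
*where the $o(1)$ term depends only on $V$, $M$ and $\alpha$.*

(b) *For every integer $V\ge1$ and every large $n$, there are a finite probability space and a class $\mathcal C$ of exponent $V$ with $\varepsilon^{(1)}_n(\mathcal C)\gtrsim n^{-r(V)}$.*

Part (a) places no shape restriction on $g$. Among integers $V$, the one-dimensional exponent is guaranteed exactly when $V\le3$. The class in (b) depends on $n$ and is built from hyperplanes over a finite field. Euclidean classes can behave better, as the next theorem shows.

**Euclidean setting.** Let $d\ge2$, let $\mathcal X\subset\mathbf R^d$ be the closed ball of volume one centered at the origin, and let $\nu$ be Lebesgue measure. Let $\mathcal B\subset\mathcal E\subset\mathcal K$ be the closed balls, ellipsoids and convex sets contained in $\mathcal X$, degenerate ones included.

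**THEOREM 3.2.** *In the Euclidean setting,*
$$n^{-2/5}\lesssim\varepsilon_n^{(1)}(\mathcal B)\le\varepsilon_n^{(1)}(\mathcal E)\lesssim n^{-2/5}(\log n)^{1/5},\qquad \varepsilon_n^{(1)}(\mathcal K)\asymp n^{-4/(d+9)}.$$

Put $\kappa=1$ for $\mathcal B$ and $\mathcal E$, and $\kappa=(d+1)/2$ for $\mathcal K$. Both exponents then equal $2/(4+\kappa)$. The geometric reason is that $K_j\setminus L_j$ is a union of caps of the known set $K_j$. About $a^{-\kappa}$ cells, chosen from $g$ alone, suffice in Lemma 1.2 for all alternatives at once.

## 4. The two-sample case

Polonik (1999, Section 6) suggested handling two samples by substituting the second empirical measure for $G$. The next theorem shows that no method can preserve the one-sample rate.

**THEOREM 4.1.** *In the Euclidean setting, let $\mathcal C$ be $\mathcal B$, $\mathcal E$ or $\mathcal K$, and put*
$$r=\frac{d+4+\kappa}{(d+4)(2+\kappa)}.$$
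*Then*
$$n^{-r}\lesssim\varepsilon_n^{(2)}(\mathcal C)\lesssim(\log n/n)^{r}.$$
*The upper bound is attained by a test that has level $\alpha$ whenever $F=G$, without any assumption on the common distribution.*

We have $r<2/(4+\kappa)$ exactly when $\kappa<d$, which holds for all three classes and all $d\ge2$. For convex contours in the plane, the exponent drops from $4/11$ to $5/14$.

The value of $r$ has a simple explanation. The data locate the contours up to an error $\delta\approx n^{-1/(2+\kappa)}$, which divides the space into about $\delta^{-\kappa}$ regions. Within a region the orientation of the contours remains unknown. To see deviations of size $a=\delta/k$, each region has to be refined in all $d$ directions. This gives $D\approx\delta^{-\kappa}k^d$, and solving $na^2=\sqrt D$ yields $a=n^{-r}$. The lower bound shows that the refinement cannot be avoided. It gives both densities the same random tilt, and lets them differ by a fast oscillation across the tilted contours.

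## 5. Discussion

*Assumptions.* The dimension is fixed, $M$ is known, and $\nu$ is finite. Unbounded densities and Lebesgue densities of unbounded support are not covered.

*Remaining factors.* We do not know whether the logarithms in Theorems 3.2 and 4.1, or the factor $n^{o(1)}$ in Theorem 3.1, can be removed. The worst-case two-sample exponent over Vapnik–Chervonenkis classes is not determined here.

*Computation.* The tests of Theorem 3.2 require no empirical minimum volume sets, since their cells depend on $g$ only. We make no claim that the screening step or the pilot can be computed efficiently.

## 6. Proofs

**PROOF OF LEMMA 1.2.** A point $x$ lies in $K_j\setminus L_j$ iff $[(j-1)a,ja]\subset(f(x),g(x)]$. Hence
$$(g-f)_+-2a\le a\sum_j1_{K_j\setminus L_j}\le(g-f)_+ .$$
It lies in $L_j\setminus K_j$ iff $g(x)/a<j\le f(x)/a+1$, so $a\sum_j1_{L_j\setminus K_j}\le(f-g)_++2a$. Integration gives (a).

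For (b), the function $w=a\sum_jw_j\in W$ satisfies $0\le w\le(g-f)_+$. Thus $\langle w,g-f\rangle\ge\|w\|_2^2$, and $\|\Pi_W(f-g)\|_2\ge\|w\|_2\ge\|w\|_1$. □

**PROOF OF LEMMA 2.1.** The mean $\mu$ of $Z_1$ has norm $\|\Pi_W(f-g)\|_2$, and its covariance matrix is at most $2M/n$ times the identity. Hence $EU_W=|\mu|^2$ and
$$\operatorname{Var}U_W\le4M|\mu|^2/n+4M^2D/n^2 .$$
Under the stated condition, the critical value is at most $|\mu|^2/4$ and the variance is at most $9\beta|\mu|^4/16$. Both claims follow from Chebyshev's inequality. □

**PROOF OF LEMMA 2.2.** Let $\pi(m)$ be the maximal number of subsets picked out of $m$ points. By the Vapnik–Chervonenkis inequality for relative deviations [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1], each of
$$\sup_{S}\frac{(F-F_n)(S)}{\sqrt{F(S)}},\qquad\sup_S\frac{(F_n-F)(S)}{\sqrt{F_n(S)}}$$
exceeds $t$ with probability at most $4\pi(2n)e^{-nt^2/4}$. Since $F,G\le M\nu$, we can choose $C_0$ so that, with probability at least $1-2/n$, both $|F_n-F|$ and $|G_n-G|$ are bounded by $e_n$ on $\mathcal S$. This gives the level.

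On the same event, $g$ qualifies as a pilot if $g\in\mathcal F(\mathcal C)$. If the test does not reject, then $|\int_S(p-q)\,d\nu|\le4e_n(S)$ for all the pairs in question. The hypothesis of (2) gives $t\nu(S)\le4e_n(S)$, and (2) follows because we may assume $t\le M$. □

**PROOF OF LEMMA 2.3.** Toss fair coins $s_1,\dots,s_n$. Let $T_i=X_i$ if $s_i=0$, and $T_i=Y_i$ otherwise. Let $\varphi(T,s)$ be $\varphi$ applied to the first $\lfloor n/3\rfloor$ observations of each label, or $0$ if there are too few. Put $p(T)=2^{-n}\sum_{s'}\varphi(T,s')$. Reject iff $\varphi(T,s)=1$ and $p(T)\le\alpha$.

If $F=G$, then $s$ is independent of $T$, so the conditional level is at most $\alpha$. In general the $T_i$ are i.i.d. with density $(f+g)/2\in\mathcal D$. Hence $Ep(T)\le\alpha^2/4$ and $P(p(T)>\alpha)\le\alpha/4$. The power is at least $1-\alpha^2/4-\alpha/4-o(1)$. □

**PROOF OF THEOREM 3.1(a).** We first recall Dudley's (1978) covering argument. If $N\ge2$ members of $\mathcal C$ are $\eta$-separated in $L_1(Q)$, then $m=\lceil3\eta^{-1}\log N\rceil$ points drawn from $Q$ distinguish them all with positive probability. So $N\le4m^V$. For $1/n\le\eta\le1$ and any probability measure $Q$, the class $\mathcal C'=\mathcal C\cup\{\emptyset,\mathcal X\}$ therefore has an $\eta$-net of size $\lesssim(\eta^{-1}\log n)^V$.

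*The test.* As in Batu et al. (2001), we group points by the value of the known density. For powers of two $a\in[1/n,M]$ and $\eta'\in[1/n,1]$, consider the shells
$$S_j=\{ja/2\le g<(j+1)a/2\}.$$
Let $W(a,\eta')$ be spanned by all $1_{S_j}$ and $1_{S_j\cap C}$, where $C$ runs through an $\eta'$-net for $\nu(\cdot\,|S_j)$. Its dimension is at most some $D\asymp a^{-1}(\log n/\eta')^V$.

Apply Lemma 2.1 with $\beta=(\log n)^{-3}$ to each of these $O(\log^2n)$ spaces. Also screen with the sets $\Gamma_g(\lambda)\setminus C$ and $C\setminus\Gamma_g(\lambda)$, $C\in\mathcal C'$. Reject if any of the tests does. The level tends to zero.

*Choice of scale.* Fix $s,\gamma>0$ with $s+\gamma<r(V)$. Constants may now depend on $\gamma$. Let $u=f-g$ with $\|u\|_1\ge n^{-s}$, and put $\eta(t)=\nu(|u|>t)$. Let $a$ maximize $t^{1+\gamma}\eta(t)$ over the powers of two in $[1/n,M]$, and put $\eta=\eta(a)$, $\tau=a\eta$.

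Then $t\eta(t)\le\tau(a/t)^\gamma$ for every power of two $t\ge1/n$. Summing over these $t$ gives $\|u\|_1\le2/n+Cn^\gamma\tau$, so
$$\tau\gtrsim n^{-s-\gamma}.$$
For a large constant $B$, a power of two, it also gives
$$\int_{|u|>Ba}|u|\,d\nu\le2\sum_{t\ge Ba}t\eta(t)\le\tau/16 .$$
Consequently
$$\nu(E)\le\eta/(16B)\quad\Longrightarrow\quad\int_E|u|\,d\nu\le\tau/8.\tag{3}$$

*Power.* If $\nu(u>a)\ge\eta/2$, put $A=\bigcup_j\big(S_j\cap\Gamma_f((j+2)a/2)\big)$. Otherwise put $A=\bigcup_j\big(S_j\setminus\Gamma_f((j-1)a/2)\big)$. The set $A$ contains $\{u>a\}$ or $\{u<-a\}$, respectively, so $\nu(A)\ge\eta/2$. On $A$, the function $u$ has constant sign and $|u|>a/2$.

Take the power of two $\eta'\in(\eta/(32B),\eta/(16B)]$, which exceeds $1/n$. Replacing the level sets of $f$ by net elements gives a set $A'$ with $1_{A'}\in W=W(a,\eta')$ and $\nu(A\triangle A')\le\eta'$. By (3), $|\int_{A'}u\,d\nu|\ge a\nu(A)/4$. Since $\nu(A')\le2\nu(A)$, we get $\|\Pi_Wu\|_2^2\ge a^2\eta/64$. Hence
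$$\frac{n\|\Pi_Wu\|_2^2}{\sqrt D}\gtrsim(\log n)^{-V/2}\,n\,\tau^{5/2}\eta^{(V-3)/2}.\tag{4}$$
For $V\le3$ this exceeds a positive power of $n$, because $\eta\le1$.

For $V>3$ we may assume (2), by Lemma 2.2. The set $\{|u|>a\}$ is covered by $O(1/a)$ sets $\Gamma_p(\lambda+a/2)\setminus\Gamma_q(\lambda)$ with $\{p,q\}=\{f,g\}$. Thus $\eta\lesssim\ell/a^3$, that is, $\eta^2\gtrsim\tau^3/\ell$. Up to logarithms, (4) is then at least $n^{(V+1)/4}\tau^{(3V+1)/4}$, which again exceeds a positive power of $n$. By Lemma 2.1, the power tends to one uniformly. □

For convex sets we use Macbeath regions. For $K\in\mathcal K$, $x\in K$ and $v>0$, put
$$A_K(x)=(K-x)\cap(x-K),\qquad m_K(x)=\nu(A_K(x)),\qquad K^v=\{x\in K:m_K(x)\ge v\}.$$
The next lemma is a variant of the economic cap covering of Bárány and Larman (1988); see also Arya, da Fonseca and Mount (2017).

We quote two facts from that theory [see the survey of Bárány (2008)]. Let $K$ have volume one, and let $t(x)$ be the least volume of $K\cap H$ over half-spaces $H\ni x$. Then $\{t\le s\}$ has volume $\lesssim s^{2/(d+1)}$, and $t(x)\le(3d)^dm_K(x)$ whenever $m_K(x)$ is below a constant depending on $d$. We also use John's theorem, by which a convex body contains an ellipsoid, and lies in a parallelepiped, of volume comparable to its own.

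**LEMMA 6.1.** *Let $K\in\mathcal K$ and $v>0$.*

(a) *$K^v$ is closed, convex and increasing in $K$, and $\nu(K\setminus K^v)\lesssim v^{2/(d+1)}$.*

(b) *If $y\in x+sA_K(x)$ with $0\le s<1$, then $(1-s)A_K(x)\subset A_K(y)\subset(1+s)A_K(x)$.*

(c) *If $\nu(K)\ge4^dv$ and $x\in K\setminus K^v$, there is $y$ with $m_K(y)=v$ and $x\in y+A_K(y)$.*

(d) *There are $O(v^{-(d-1)/(d+1)})$ points $x_i$ such that, with $A_i=A_K(x_i)$, the sets $x_i+A_i/4$ cover $K^v$. There is also a space $W_K$ of dimension $O(v^{-(d-1)/(d+1)})$ with the following property. For $L\in\mathcal K$ let $\mathcal J(L)=\{i:x_i+A_i/4\not\subset L\}$. Then some $w\in W_K$ satisfies*
$$0\le w\le1_{K\setminus L},\qquad\int w\,d\nu\gtrsim\sum_{i\in\mathcal J(L)}\nu(A_i).$$

**PROOF.** (a) The function $m_K$ is continuous, and $m_K^{1/d}$ is concave on $K$ by the Brunn–Minkowski inequality. Monotonicity is clear. The volume bound follows from the quoted facts by scaling, since $\nu(K)\le1$.

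(b) Write $y=x+u$. If $w\in(1-s)A_K(x)$, then $u\pm w\in A_K(x)$, so $y\pm w\in K$. If $w\in A_K(y)$ and $s>0$, then $x\pm w/(1+s)$ is a convex combination of $y\pm w\in K$ and $x-u/s\in K$.

(c) By Fubini's theorem, $\int_Km_K=2^{-d}\nu(K)^2$. So some $z$ has $m_K(z)\ge2^dv$, and then $m_K((x+z)/2)\ge v$. Choose $y$ between $x$ and $(x+z)/2$ with $m_K(y)=v$. Both $x$ and $2y-x$ lie in $K$.

(d) Take a maximal set of points $x_i\in K^v$ for which the sets $x_i+A_i/9$ are disjoint. On such a set, $m_K<2^d\nu(A_i)$ by (b). So by (a), the number of $i$ with $2^jv\le\nu(A_i)<2^{j+1}v$ is $\lesssim(2^jv)^{2/(d+1)-1}$. Summing over $j\ge0$ gives the count, as $d\ge2$.

For $y\in K^v$, the set $y+A_K(y)/9$ meets some $x_i+A_i/9$. Applying (b) twice at a common point gives $A_K(y)\subset\frac54A_i$. Hence $y\in x_i+A_i/4$.

The sets $x_i+A_i/2$ have bounded overlap. Indeed, if one of them contains $z$, then by (b) the set $x_i+A_i/9$ lies in $z+2A_K(z)$ and has volume $\gtrsim m_K(z)$.

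Cover each $x_i+\frac38A_i$ by a bounded number of translates of $A_i/32$, and let $W_K$ be spanned by their indicators. For $i\in\mathcal J(L)$, choose $y\in(x_i+A_i/4)\setminus L$ and a nonzero linear functional $\phi$ with $\phi\le\phi(y)$ on $L$. Let $z$ maximize $\phi$ on $A_i$. One of the translates contains $y+z/8$. It lies in $y+z/8+A_i/16$, on which $\phi>\phi(y)$, and therefore in $(x_i+A_i/2)\setminus L$. Let $w$ be the sum of the indicators of these translates, divided by the overlap bound. □

**LEMMA 6.2.** *Let $B$ be the unit ball. There is $p_0>0$ such that every ellipsoid $L$ with $\operatorname{vol}(L\triangle B)\le p\operatorname{vol}(B)$, $p\le p_0$, has a radial function $r_L$ on the unit sphere satisfying $\sup|r_L-1|+\operatorname{Lip}(r_L)\le Cp\le1/2$.*

**PROOF.** Convex bodies that tend to $B$ in measure also do so in the Hausdorff metric. So for small $p_0$ we can write $L=\{x:|x|^2+P(x)\le1\}$, where $P$ is a quadratic form plus a linear form, with small coefficients. Solving along rays gives $r_L=1-P/2+O(\|P\|^2)$ in $C^1$ of the sphere. The integral of $|P|$ over the sphere is a norm on this finite-dimensional space of polynomials. Hence $\operatorname{vol}(L\triangle B)\asymp\|P\|$, and the claim follows. □

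**PROOF OF THEOREM 3.2, UPPER BOUNDS.** We use the notation (1). The middle inequality of the theorem holds because $\mathcal F(\mathcal B)\subset\mathcal F(\mathcal E)$.

*Convex sets.* Let $a=n^{-4/(d+9)}$, $v=a^{(d+1)/2}$ and $W=\sum_jW_{K_j}$. This space depends only on $g$ and has dimension at most $D\asymp a^{-(d+1)/2}$. Lemma 6.1(d) and (a) give functions $0\le w_j\le1_{K_j\setminus L_j}$ in $W$ with
$$\int w_j\,d\nu\ge c\,\nu(K_j^v\setminus L_j)\ge c\,\big(\nu(K_j\setminus L_j)-Ca\big).$$
By Lemma 1.2, $\|\Pi_W(f-g)\|_2\ge c(\|f-g\|_1-Ca)$. Since $\sqrt D/n\asymp a^2$, Lemma 2.1 gives $\varepsilon_n(g,\mathcal K)\lesssim a$.

*Ellipsoids.* Let $a=n^{-2/5}(\log n)^{1/5}$. Fix a finite partition of the unit sphere into pieces $\Omega$ of positive area and sufficiently small diameter, depending only on $d$. Identify each $K_j$ of positive volume affinely with $B$, and take the cells
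$$\{t\omega:\ \omega\in\Omega,\ 1-2^{-m}\le t\le1\},\qquad1\le m\le2\log_2(1/a).$$
Let $W$ be spanned by the indicators of all cells of all $K_j$. Its dimension is at most $D\asymp a^{-1}\log n$, so again $\sqrt D/n\asymp a^2$.

Call $j$ *good* if $\nu(K_j\setminus L_j)\ge\max\{a,\nu(L_j\setminus K_j)/4\}$. By Lemma 1.2(a),
$$a\sum_{j\text{ good}}\nu(K_j\setminus L_j)\ge\tfrac38\|f-g\|_1-Ca .$$
By Lemmas 1.2(b) and 2.1, it suffices to show that for good $j$ the set $K_j\setminus L_j$ contains a cell of comparable volume. Put $p=\nu(K_j\setminus L_j)/\nu(K_j)\ge a$.

If $5p\le p_0$, Lemma 6.2 applies. The function $1-r_{L_j}$ has maximum at least $p/d$ and Lipschitz constant $O(p)$. It therefore exceeds $p/(2d)$ on a whole piece $\Omega$, and a cell with $2^{-m}\asymp p$ will do.

If $5p>p_0$, then $L_j$ omits a point of norm at most $1-c$. By separation it misses a cap of $B$ of height $c$. This cap contains a cell whose volume is bounded below. □

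**PROOF OF THEOREM 4.1, UPPER BOUND.** It suffices to treat $\mathcal K$ and $\mathcal E$. Put
$$\delta=\ell^{1/(2+\kappa)},\qquad k=\lceil\delta^{-\kappa/(d+4)}\rceil,\qquad a=\delta/k\asymp\ell^{\,r}.$$
Screen with the class $\mathcal S$ of ellipsoids and differences of two ellipsoids. If screening does not reject and no pilot exists, accept. If it does not reject and a pilot $\hat g$ exists, apply Lemma 2.1 with $\beta=\alpha^2/8$ to the space $W$ constructed below. This space depends only on $\hat g$, which is independent of the first two blocks. The level is therefore at most $\alpha^2/4$ at every $f=g\in\mathcal D$, and Lemma 2.3 is applicable. For the power, we may assume (2) for $p,q\in\{f,g,\hat g\}$.

For integers $0\le l\le M/\delta$, put
$$O_l=\Gamma_{\hat g}((l-1)\delta),\qquad I_l=\Gamma_{\hat g}((l+2)\delta),\qquad\Delta_l=\nu(O_l\setminus I_l)+\delta .$$
Then $\sum_l\Delta_l\lesssim1$. Say that $j$ *belongs to* $l$ if $lk<j\le(l+1)k$. In that case the levels of both $K_j$ and $L_j$ lie in $[l\delta,(l+1)\delta]$.

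For each $l$ we shall construct from $\hat g$ a family $\mathcal P_l$ of $O(\delta^{1-\kappa}k^d)$ disjoint cells. For $j$ belonging to $l$, let $E_j$ be the part of $K_j\setminus L_j$ not covered by those cells of $\mathcal P_l$ that lie entirely in $K_j\setminus L_j$. We shall prove
$$a\sum_j\nu(E_j)\lesssim a.\tag{5}$$

This suffices. Let $W$ be spanned by the indicators of all cells. Its dimension is at most $D\asymp\delta^{-\kappa}k^d\lesssim k^{2d+4}$, so
$$\frac{\sqrt D}{na^2}\lesssim\frac{k^{d+4}}{n\delta^2}\lesssim\frac1{\log n}.$$
Lemma 1.2 and (5) give $\|\Pi_W(f-g)\|_2\ge\frac12\|f-g\|_1-Ca$. Lemmas 2.1 and 2.3 then give the theorem.

The *grid* of a parallelepiped is its division into $k^d$ congruent ones. The boundary of a convex set meets $O(k^{d-1})$ of them, which make up a fraction $O(1/k)$ of the volume.

*Convex sets.* Let $v=C_2\delta^\kappa$ with $C_2$ large, so that $v^{2/(d+1)}\asymp\delta$. For $p,q\in\{f,g,\hat g\}$ and all $\lambda$,
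$$\Gamma_p(\lambda+\delta)^v\subset\Gamma_q(\lambda).\tag{6}$$
Indeed, suppose that $x$ lies in the left side only, and write $K=\Gamma_p(\lambda+\delta)$. A half-space through $x$ misses $\Gamma_q(\lambda)$ and contains half of $x+A_K(x)$. That half contains an ellipsoid of volume $\gtrsim v$ on which $p-q\ge\delta$. Since $\ell/\delta^2=\delta^\kappa$, this contradicts (2) for large $C_2$.

Fix $l$ and write $O=O_l$, $I=I_l$, $J=I^{5^dv}$. Apply Lemma 6.1(d) to $O$, obtaining $x_i$ and $A_i$. For $i\in\mathcal J(J)$, enclose $x_i+3A_i$ in a parallelepiped $R_i$ of comparable volume. There are $O(\delta^{1-\kappa})$ of these, and by Lemma 6.1(d) and (a),
$$\sum_i\operatorname{vol}(R_i)\lesssim\nu(O\setminus J)\lesssim\Delta_l .$$
Let $\mathcal P_l$ consist of the grid cells of each $R_i$, with the preceding parallelepipeds removed.

Let $j$ belong to $l$, write $K=K_j$, and suppose that $\nu(K)\ge8^dv$. We claim that the $R_i$ cover $K\setminus L_j$. By (6),
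$$K^v\subset O,\qquad I^v\subset K\cap L_j .$$
Let $x\in K\setminus L_j$. If $m_K(x)\ge2^dv$, put $y=x$. Otherwise, Lemma 6.1(c) gives $y$ with $m_K(y)=2^dv$ and $x\in y+A_K(y)$. In both cases $y+A_K(y)/2\subset K^v\subset O$ by Lemma 6.1(b). Hence
$$A_K(y)\subset2A_O(y),\qquad y\in O^v.$$

Moreover, $y\notin J$. This is clear if $y=x$, since $J\subset L_j$. In the other case, $y\in J$ would give $y+A_I(y)/2\subset I^v\subset K$, and so $m_K(y)\ge(5/2)^dv$, a contradiction.

Therefore $y\in x_i+A_i/4$ for some $i\in\mathcal J(J)$. Then $A_O(y)\subset\frac54A_i$, and $x\in y+2A_O(y)\subset x_i+3A_i$. This proves the claim.

It follows that each point of $E_j$ lies in a grid cell that meets $\partial K_j$ or $\partial L_j$. Allowing also for the case $\nu(K_j)<8^dv$, we get $\nu(E_j)\lesssim\Delta_l/k+v$. Summation gives $a\sum_j\nu(E_j)\lesssim a+v$. Finally $v\lesssim a$, because $\kappa\ge1+\kappa/(d+4)$ for $d\ge2$. This proves (5).

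*Ellipsoids.* Now $\ell=\delta^3$, and (2) gives
$$\nu\big(\Gamma_p(\lambda+t)\setminus\Gamma_q(\lambda)\big)\le C_1\delta^3/t^2.\tag{7}$$
If $j$ belongs to $l$ and $K$ is $K_j$ or $L_j$, then $\nu(K\setminus O_l)$ and $\nu(I_l\setminus K)$ are at most $C_1\delta$. So $\nu(K\triangle O_l)\le2C_1\Delta_l$. Put
$$\lambda^*=\sup\{\lambda:\nu(\Gamma_{\hat g}(\lambda))\ge3C_1\delta\}.$$
We distinguish three cases for $l$. Where a set to be enclosed has volume zero, no cells are used.

*Case 1: $2C_1\Delta_l\le p_0\nu(O_l)$.* Identify $O_l$ with $B$ and put $p=2C_1\Delta_l/\nu(O_l)$. By Lemma 6.2, $K_j\setminus L_j$ lies in the annulus $\{||x|-1|\le Cp\}$. Divide the annulus into $k$ layers of equal thickness and $O(k^{d-1})$ columns of angular diameter $O(1/k)$. Within a column each of the two radial functions varies by $O(p/k)$, so its graph meets $O(1)$ layers. Hence $\nu(E_j)\lesssim\Delta_l/k$.

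*Case 2: Case 1 fails and $l\delta\ge\lambda^*+2\sqrt\delta$.* Use the grid of a parallelepiped of volume $O(\delta)$ containing $\Gamma_{\hat g}(\lambda^*+\sqrt\delta)$. By (7), the part of $K_j$ outside this level set has volume at most $C_1\delta^2$. Hence $\nu(E_j)\lesssim\delta/k+\delta^2$.

*Case 3: the remaining $l$.* Here $\nu(O_l)\lesssim\Delta_l$. If $\nu(K_j)\ge2C_1\delta$, at least half of $K_j$ lies in $O_l$. In coordinates where $K_j=B$, the convex set $K_j\cap O_l$ then contains a ball of radius $c$. So $K_j$ lies in the dilate of $O_l$, about its center, by a constant factor. Use the grid of a parallelepiped of volume $O(\Delta_l)$ containing this dilate. For such $j$ we get $\nu(E_j)\lesssim\Delta_l/k$.

If instead $\nu(K_j)<2C_1\delta$, then $\nu(E_j)\lesssim\delta$. Also (7) gives $\nu(\Gamma_{\hat g}(ja+\delta))<3C_1\delta$, so
$$\lambda^*-\delta\le ja\le\lambda^*+2\sqrt\delta+\delta.$$
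There are only $O(\sqrt\delta/a)$ such indices altogether.

The three cases give $a\sum_j\nu(E_j)\lesssim a+\delta^{3/2}\lesssim a$, which is (5). □

All lower bounds come from the next lemma. It is a version of Ingster's second moment method in which the null hypothesis is itself a mixture.

**LEMMA 6.3.** *Let $g_0\ge1/2$ be a density and let $S_1,\dots,S_N$ be disjoint sets. Let $(b_i,h_i)$ be independent random pairs of functions that vanish outside $S_i$ and have integral zero, with $E(h_i\,|\,b_i)=0$. Suppose that, for every realization and every index set $J$, both $g_0+\sum_{i\in J}b_i$ and $g_0+\sum_{i\in J}(b_i+h_i)$ lie in $\mathcal F(\mathcal C)$. Suppose also that*
$$n\|b_i\|_2^2\le1,\qquad n\|h_i\|_2^2\le\rho\le1,\qquad\|h_i\|_1\ge\tau,$$
$$nE\langle h_i,w\rangle^2\le(\rho/D)\|w\|_2^2\quad\text{for all }w\in L_2(\nu).$$
*If $n,N\ge C$ and $N\rho^2\le cD$, with constants depending only on $\alpha$, then $\varepsilon_n^{(2)}(\mathcal C)\ge N\tau/4$. If moreover all $b_i=0$, then $\varepsilon_n(g_0,\mathcal C)\ge N\tau/4$.*

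**PROOF.** Let $J$ contain each index independently with probability $1/2$, and put $g=g_0+\sum_{i\in J}b_i$. Under the null prior let $f=g$. Under the alternative prior let $f=g+\sum_{i\in J}h_i$. In the latter case $\|f-g\|_1\ge N\tau/4$ with probability tending to one as $N\to\infty$.

Let the data be two Poisson processes with intensities $2nf$ and $2ng$. With probability tending to one they supply two samples of size $n$. It therefore suffices to show that the chi-square divergence between the two mixtures is small. The mixtures are products over the $S_i$ and agree elsewhere. So it is enough to bound the divergence $\chi^2$ on a single $S_i$ by $C\rho^2/D$.

Drop the index $i$. Let $Q$ be the law of two independent Poisson processes $X,Y$ on $S$ with intensity $2ng_0$. For $u,w$ of integral zero, put
$$\Lambda_u(X)=\prod_{x\in X}\Big(1+\frac{u(x)}{g_0(x)}\Big),\qquad[u,w]=2n\int\frac{uw}{g_0}\,d\nu .$$
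Then $E_Q\Lambda_u(X)\Lambda_w(X)=e^{[u,w]}$. The $Q$-densities $p_0,p_1$ of the two mixtures satisfy $p_0\ge1/2$ and
$$p_1-p_0=\tfrac12E_{b,h}\big[(\Lambda_{b+h}(X)-\Lambda_b(X))\Lambda_b(Y)\big].$$
Let $(b',h')$ be an independent copy of $(b,h)$, and put $x=[h,h']$, $y=[h,b']$, $z=[b,h']$. These numbers and $[b,b']$ are at most $4$ in absolute value. We obtain
$$\chi^2\le2E_Q(p_1-p_0)^2=\tfrac12E\big[e^{2[b,b']}(e^{x+y+z}-e^y-e^z+1)\big].$$
The expression in round brackets equals
$$(e^y-1)(e^z-1)+x(e^y+e^z-1)+x(e^y-1)(e^z-1)+O(x^2).$$

Condition on $b,b'$. Then $h,h'$ are independent and centered, $y$ is linear in $h$, $z$ is linear in $h'$, and $x$ is bilinear. The first term has conditional mean $O(E(y^2z^2\,|\,b,b'))$. The second has conditional mean zero. The third is $O(x^2+y^2z^2)$. Hence $\chi^2\lesssim Ex^2+Ey^2z^2$.

The last hypothesis, applied with $w=h'/g_0$ and $w=b'/g_0$, gives $Ex^2\lesssim\rho^2/D$ and $Ey^2\lesssim\rho/D$. Since $z^2\lesssim\rho$, we get $\chi^2\lesssim\rho^2/D$. If $b_i=0$, then $g=g_0$ is fixed, and the argument applies to the simple hypothesis. □

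**PROOF OF THEOREM 3.1(b).** Let $q$ be a prime. Let $\mathcal X$ be the union of $N$ disjoint copies $S_i$ of $\mathbf F_q^V$, with $\nu$ uniform. Let $\mathcal C$ consist of the sets $S_1\cup\dots\cup S_{i-1}\cup H$, where $H$ is $S_i$ or an affine hyperplane in $S_i$.

Any $V+1$ points of a hyperplane are affinely dependent, so hyperplanes have VC-dimension at most $V$. Consider $m$ points, of which $m_i$ lie in $S_i$. By Sauer's lemma, $\mathcal C$ picks out at most $1+\sum_{m_i\ge1}(m_i^V+2)\le4m^V$ subsets.

On $S_i$ put
$$g_0=1+\frac{N+1-2i}{4N},\qquad b_i=0,\qquad h_i=\frac{1_H-1/q}{4N},$$
where $H$ is a uniformly random affine hyperplane. The perturbations preserve the order of the steps of $g_0$, so all resulting densities lie in $\mathcal F(\mathcal C)$.

A given point lies in $H$ with probability $1/q$. Two distinct points do so with probability $(q^{V-1}-1)/(q(q^V-1))\le q^{-2}$. Thus $Eh_i=0$, and the covariance matrix of $(1_H(x))_{x\in S_i}$ is at most $1/q$ times the identity. Each point has mass $1/(Nq^V)$. The hypotheses of Lemma 6.3 on the $h_i$ therefore hold with
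$$\rho=\frac n{N^3q},\qquad D=q^V,\qquad\tau=\frac1{4N^2q},$$
provided that $\rho\le1$. If also $N\rho^2\le cD$, we get $\varepsilon^{(1)}_n(\mathcal C)\gtrsim1/(Nq)$.

Taking $q=2$ and $N=\lceil Cn^{2/5}\rceil$ gives the lower bound $n^{-2/5}$. Taking $N=q^V$ and a prime $q$ between $Cn^{1/(3V+1)}$ and twice this number gives $n^{-(V+1)/(3V+1)}$. □

**PROOF OF THEOREMS 3.2 AND 4.1, LOWER BOUNDS.** It suffices to treat $\mathcal K$ and $\mathcal B$. For small $\delta$ and any integer $k\ge1$, we construct a system as in Lemma 6.3 with $N\asymp\delta^{-\kappa}$ and
$$\begin{gathered}\|b_i\|_2^2\lesssim\delta^{2+\kappa},\qquad\|h_i\|_2^2\lesssim\delta^{2+\kappa}k^{-2},\qquad\|h_i\|_1\gtrsim\delta^{1+\kappa}/k,\\ E\langle h_i,w\rangle^2\lesssim\delta^{2+\kappa}k^{-2-d}\|w\|_2^2 .\end{gathered}\tag{8}$$
It involves a random tilt $\theta$. Setting $\theta=0$ and $k=1$ gives a system with $b_i=0$. This system also satisfies (8), the last bound now following from the Cauchy–Schwarz inequality.

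For Theorem 3.2, use the second system with $\delta=cn^{-2/(4+\kappa)}$, $\rho\asymp n\delta^{2+\kappa}$ and $D=1$. Then $N\rho^2\asymp n^2\delta^{4+\kappa}$ is small, and Lemma 6.3 gives $\varepsilon_n^{(1)}\gtrsim\delta$.

For Theorem 4.1, use the first system with
$$\delta=cn^{-1/(2+\kappa)},\qquad k=\lceil C\delta^{-\kappa/(d+4)}\rceil,\qquad\rho=k^{-2},\qquad D=k^d .$$
Then $N\rho^2/D\asymp\delta^{-\kappa}k^{-d-4}$ is small, and $\varepsilon_n^{(2)}\gtrsim\delta/k\asymp n^{-r}$.

In both constructions, $c_1>0$ is a small constant and $c_0$ normalizes $g_0$, so that $3/4\le g_0\le5/4$. The constant $\eta>0$ is chosen sufficiently small. The random parameters are independent of each other and for different $i$.

*Convex sets.* Write $x=(y,z)\in\mathbf R^{d-1}\times\mathbf R$ and $s=z+|y|^2$. The change to coordinates $(y,s)$ preserves volume. Let $g_0=c_0-c_1s$. In these coordinates, place $N\asymp\delta^{-(d+1)/2}$ disjoint boxes $S_i$ inside $\mathcal X$, with half-sides $\sqrt\delta$ in the $y$-directions and $\delta$ in the $s$-direction. This scaling is familiar from the estimation of convex sets [Mammen and Tsybakov (1995)].

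Rescale a box to $[-1,1]^d$, with coordinates $u=(u',u_d)$. Fix smooth, even, nonnegative functions $\zeta\ne0$ and $\zeta_0$, supported in the open cube, with $\zeta_0=1$ on the support of $\zeta$. Let $\theta$ be uniform on the unit ball of $\mathbf R^{d-1}$, let $t$ be uniform on $[1,2]$, and let $\sigma$ be a random sign. Put $\xi=kt(\eta\theta,1)$ and
$$b_i=-c_1\delta\eta\,\zeta_0(u)\,\theta\cdot u',\qquad h_i=-c_1\delta\,\frac\eta k\,\sigma\zeta(u)\sin(\xi\cdot u).$$
Both functions are odd, so they integrate to zero, and $E(h_i\,|\,b_i)=0$. The first line of (8) is immediate, using $\inf_{|\xi|\ge1}\int\zeta(u)|\sin(\xi\cdot u)|\,du>0$. The vector $\xi$ has a density on $\mathbf R^d$ bounded by $Ck^{-d}$. So Plancherel's theorem gives the second line.

It remains to prove that the level sets are convex. On the box, $g_0+b_i+h_i$ is a constant minus $c_1\delta\,\Psi(u,\phi(u))$, where
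$$\phi(u)=u_d+\eta\zeta_0(u)\,\theta\cdot u',\qquad\Psi(u,v)=v+\frac\eta k\,\sigma\zeta(u)\sin(ktv).$$
The function $g_0+b_i$ corresponds to $\sigma=0$. Uniformly in $k$,
$$\Psi_v=1+O(\eta),\qquad\Psi_u,\Psi_{uu}=O(\eta/k),\qquad\Psi_{uv}=O(\eta),\qquad\Psi_{vv}=O(\eta k).$$
For any $\lambda$, the equation $\Psi(u,v)=\lambda$ has a unique solution $v=R(u)$. Both $R-\lambda$ and $\nabla R$ are $O(\eta/k)$, and
$$\|\nabla^2R\|\lesssim\|\Psi_{uu}\|+|\Psi_{uv}|\,|\nabla R|+|\Psi_{vv}|\,|\nabla R|^2=O(\eta/k).$$
Thus $\{\Psi(u,\phi(u))\le\lambda\}=\{\phi-R\le0\}$, where $\phi-R$ differs from $u_d-\lambda$ by $O(\eta)$ in $C^2$. By the implicit function theorem, this set is the region below a graph over $u'$ with Hessian $O(\eta)$.

Returning to the coordinates $(y,s)$ does not change this Hessian. The perturbed function, extended to $\mathbf R^d$ by the formula for $g_0$, is smooth and strictly decreasing in $s$. Each of its level sets therefore has the form $\{z\le T(y)-|y|^2\}$ with $\|\nabla^2T\|\le C\eta\le2$. Such a set is convex, and so is its intersection with $\mathcal X$.

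*Balls.* Let $R_0$ be the radius of $\mathcal X$. Choose $N\asymp1/\delta$ radii $r_i\in[R_0/3,2R_0/3]$, spaced $5\delta$ apart. With $H(t)=\max(-1,\min(1,t))$, put
$$S_i=\{||x|-r_i|\le2\delta\},\qquad H_i(x)=c_1\delta H\big((r_i-|x|)/\delta\big),\qquad g_0=c_0+\sum_iH_i .$$
Let $a=\delta/k$. Divide $[r_i-\delta,r_i+\delta]$ into $k$ equal intervals with midpoints $t_m$. Fix a smooth $\psi\ne0$, supported in $(-1,1)$, whose moments of orders $0,\dots,d-1$ vanish. Put $\psi_m(x)=|x|^{1-d}\psi((|x|-t_m)/a)$. With $\theta$ uniform on the unit ball of $\mathbf R^d$ and random signs $\sigma_m$, let
$$b_i(x)=H_i(x-\delta\theta)-H_i(x),\qquad h_i(x)=\eta a\sum_{m=1}^k\sigma_m\psi_m(x-\delta\theta).$$
Both functions are supported in $S_i$ and integrate to zero, and $E(h_i\,|\,b_i)=0$.

The function $H_i+b_i+h_i$ is radial about $\delta\theta$. It is nonincreasing in the radius, because the slope of $h_i$ is $O(\eta)$ and hence smaller than $c_1$. It is constant on either side of $S_i$. The same holds for $H_i+b_i$. Since the shells are disjoint and nested, all nonempty level sets of the perturbed densities are balls. The first line of (8) is again immediate.

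For the second line, write the Fourier transform as
$$\hat\psi_m(\xi)=\int\psi\big((t-t_m)/a\big)\,\Theta(t|\xi|)\,dt,\qquad\Theta(t)=\int_{|\omega|=1}e^{it\omega_1}\,d\omega .$$
The function $\Theta$ and each of its derivatives are $O((1+t)^{-(d-1)/2})$ [Stein (1993), Chapter VIII]. For $|\xi|\ge1/a$, this gives $|\hat\psi_m(\xi)|\lesssim a^{(d+1)/2}$. For $|\xi|<1/a$, Taylor's formula and the vanishing moments give
$$|\hat\psi_m(\xi)|\lesssim a^{d+1}|\xi|^{d-(d-1)/2}\le a^{(d+1)/2}.$$
Extend $w$ by zero to $\mathbf R^d$. Averaging over the signs and over $\theta$, and using Plancherel's theorem, we obtain
$$E\langle h_i,w\rangle^2\lesssim a^2\delta^{-d}\sum_m\|\psi_m*w\|_2^2\lesssim a^2\delta^{-d}k\,a^{d+1}\|w\|_2^2=\delta^3k^{-2-d}\|w\|_2^2 .$$
This is the second line of (8) with $\kappa=1$. □

## References

ARIAS-CASTRO, E., PELLETIER, B. and SALIGRAMA, V. (2018). Remember the curse of dimensionality: The case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30** 448–471.

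ARYA, S., DA FONSECA, G. D. and MOUNT, D. M. (2017). On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **58** 849–870.

BÁRÁNY, I. (2008). Random points and lattice points in convex bodies. *Bull. Amer. Math. Soc.* **45** 339–365.

BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

BATU, T., FISCHER, E., FORTNOW, L., KUMAR, R., RUBINFELD, R. and WHITE, P. (2001). Testing random variables for independence and identity. In *Proc. FOCS 2001*.

BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

BUN, M., DESAI, R. and FERREIRA PINTO JR., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

CHAN, S.-O., DIAKONIKOLAS, I., VALIANT, G. and VALIANT, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proc. SODA 2014*.

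DEB, N. and SEN, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *J. Amer. Statist. Assoc.* **118** 192–207.

DIAKONIKOLAS, I., KANE, D. M. and LIU, S. (2023). Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

DIAKONIKOLAS, I., KANE, D. M. and NIKISHKIN, V. (2015a). Testing identity of structured distributions. In *Proc. SODA 2015*. arXiv:1410.2266.

DIAKONIKOLAS, I., KANE, D. M. and NIKISHKIN, V. (2015b). Optimal algorithms and lower bounds for testing closeness of structured distributions. In *Proc. FOCS 2015*. arXiv:1508.05538.

DIAKONIKOLAS, I., KANE, D. M. and PEEBLES, J. (2019). Testing identity of multidimensional histograms. In *Proc. COLT 2019*. arXiv:1804.03636.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

GERBER, P. R. and POLYANSKIY, Y. (2024). Likelihood-free hypothesis testing. *IEEE Trans. Inform. Theory* **70**. arXiv:2211.01126.

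INGSTER, YU. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Probab. Appl.* **31** 333–337.

KHMALADZE, E. V. (2016). Unitary transformations, empirical processes and distribution free testing. *Bernoulli* **22** 563–588.

MAMMEN, E. and TSYBAKOV, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

POLONIK, W. (1995). Density estimation under qualitative assumptions in higher dimensions. *J. Multivariate Anal.* **55** 61–81.

POLONIK, W. (1999). Concentration and goodness-of-fit in higher dimensions: (Asymptotically) distribution-free methods. *Ann. Statist.* **27** 1210–1229.

STEIN, E. M. (1993). *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton Univ. Press.
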